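\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Short Consistency Proof for Neural Network-Based Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the change point detector of Geng and Michailidis, which trains a feed-forward network on a moving window and scans its test error on the next window. Their main result is that the number and the locations of the change points are estimated consistently. We give a short proof with the same window sizes, spacing conditions and localization rates, for independent, sub-Gaussian and dependent data at once. It rests on one uniform law of large numbers, used at a fixed accuracy and only on windows that contain no change. No convergence rate for neural networks is needed, and the only outside tool is the Hoeffding--Azuma inequality. The original statements leave the scale of the threshold and the conditions on noise and dependence incompletely specified. We make these explicit and show by counterexamples that the statements fail without them. For independent data, our condition on the noise is necessary as well as sufficient.
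\end{abstract}

\section{Introduction}
Offline change point detection asks where the mechanism generating an observed sequence has changed; see \cite{Truong} for a review. A classical approach compares two adjacent windows as they slide along the data. Such moving sum procedures are well understood for changes in the mean \cite{EK} and in \textit{parametric} models \cite{KR}.

For \textit{nonparametric} models, recent work measures change through the out-of-sample error of a fitted predictor. The paper \cite{Qian} minimizes a cross-fitted loss over segmentations, and observes that accurate prediction is needed only on nearly homogeneous segments. In the online setting, \cite{BKL} monitors the residuals of a neural network. The procedure studied here is that of Geng and Michailidis \cite{GM}, whose Theorems 4.2--4.4 assert consistency for multiple change points. Their argument, the only one we know for this procedure, imports the risk bounds for sparse ReLU networks of Schmidt-Hieber \cite{SH} and of Ma and Safikhani \cite{MS}. It compares the test errors at the estimated and true locations in four cases, and then makes a separate comparison to find a peak at each change.

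Most of this can be avoided. The claimed localization error has the order of the window length, so windows that straddle a change need no analysis. The signal is bounded away from zero, so the fitted network needs only a fixed accuracy. Finally, an estimate that holds for all networks at once controls training and testing together, whatever the dependence between the two windows. The contributions of this paper are:
\begin{enumerate}
\renewcommand{\labelenumi}{\Roman{enumi}.}
\item One argument that proves the three consistency results (Theorems \ref{thm:ind}--\ref{thm:dep}) and also covers a single change point. The two facts it needs about networks are proved from the definition.
\item An account of the hypotheses. The theorems of \cite{GM} are false if read literally (Proposition \ref{prop:nec}). Section \ref{subsec:remarks} lists the conditions we supply. No rate, window size or spacing condition is changed.
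\end{enumerate}
The ingredients are classical. Truncation followed by a covering argument is the standard route to consistency of least squares \cite{GKKW}. Our tail estimate is of Fuk--Nagaev type \cite{FN}, and the link between tails and window lengths goes back to \cite{ER,Lai}. The approximating network is McShane's extension formula \cite{McShane}, the covering count follows \cite{SH}, and the bound for mixing sequences is due to Merlev\`ede, Peligrad and Rio \cite{MPR}.

Section \ref{sec:problem} gives the model, Section \ref{sec:detection} the assumptions and the algorithm, and Section \ref{sec:thm} the results. After the discussion in Section \ref{sec:conclusion}, the proofs are in Section \ref{sec:proof}, with two elementary lemmas in the Supplement.

\section{Problem Formulation}
\label{sec:problem}
We write $n$, $m$ and $M$ for the sample size, window size and minimum signal, called $T_{sum}$, $T_0$ and $M1_*$ in \cite{GM}. The observations satisfy
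\begin{equation}
Y_i=f_j(X_i)+\epsilon_i\in\mathbb{R}^h,\qquad \tau_{j-1}<i\le\tau_j,
\end{equation}
where $0=\tau_0<\tau_1<\dots<\tau_{N+1}=n$ and $N\ge1$. The inputs $X_i$ have a common law $\mu$ on a cube $Q\subset[-K,K]^p$. With $\|\cdot\|$ the Euclidean norm, let $\|f\|_\mu^2=\int\|f\|^2d\mu$ and $\|f\|_\infty=\sup_Q\|f\|$.

\textbf{Criterion function:} A \textit{window} is a set $W$ of $m$ consecutive indices, and its loss is
\[
\cL_W(f)=\frac1m\sum_{i\in W}\|Y_i-f(X_i)\|^2 .
\]
Let $\cF_m=\cF(L,\boldsymbol p,s,F)$ be the class of ReLU networks with depth $L$, widths $\boldsymbol p$, at most $s$ nonzero parameters and outputs bounded by $F$ (Section \ref{subsec:net}). For $m\le t\le n-m$ define
\begin{equation}
\label{eq:E}
\hat f_t\in\operatorname*{arg\,min}_{f\in\cF_m}\cL_{(t-m,t]}(f),\qquad E(t)=\cL_{(t,t+m]}(\hat f_t).
\end{equation}
As in the proofs of \cite{GM}, training means empirical risk minimization. Any minimizer that is a measurable function of the training data may be used.

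\section{Detection Algorithm}
\label{sec:detection}
\textbf{Notation and assumptions:} The change points, the functions $f_j$, the signal $M$ and the threshold $\pi$ may vary with $n$. The dimensions, the noise law and the constants below are fixed.

\begin{assumption}
\label{asp:signal}
For $1\le j\le N$ we have $\|f_{j+1}-f_j\|_\mu^2\ge M$. The threshold satisfies $\gamma\le\pi\le M-\gamma$ for a constant $\gamma>0$.
\end{assumption}
In \cite{GM}, $M>4h\sigma^2$ and $\pi=M/3$, where $\sigma^2>0$ is the noise variance. This is covered by $\gamma=4h\sigma^2/3$. Any fixed $0<\pi<M$ is covered too.

\begin{assumption}
\label{asp:distance}
The minimum spacing $T=\min_{0\le j\le N}(\tau_{j+1}-\tau_j)$ is at least $C_0b(n)/M$, for a constant $C_0>0$ and a function $b$ given in each theorem.
\end{assumption}

\begin{assumption}
\label{asp:smooth}
Every coordinate of every $f_j$ lies in a fixed class $\cG$ of compositions of H\"older functions of radius $K$ (Section \ref{subsec:holder}).
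\end{assumption}
These two assumptions are those of \cite{GM}. The next two describe the setting that enters there through the quoted risk bounds.

\begin{assumption}
\label{asp:data}
The errors are identically distributed, with $\EE\epsilon_i=0$ and $\EE\|\epsilon_i\|^2=h\sigma^2$, and $\epsilon_i$ is independent of $(X_1,\dots,X_i,\epsilon_1,\dots,\epsilon_{i-1})$. The inputs satisfy one of the following.
\begin{itemize}
\item[(I)] They are independent. In this case put $\kappa_m=m$.
\item[(D)] There are constants $A\ge1$ and $a>0$ such that $|P(U\cap U')-P(U)P(U')|\le Ae^{-ak}$ for all $t,k\ge1$, $U\in\sigma(X_i:i\le t)$ and $U'\in\sigma(X_i:i\ge t+k)$. In this case put $\kappa_m=m/\log m$.
\end{itemize}
\end{assumption}

\begin{assumption}
\label{asp:net}
The bound $F\ge K$ is fixed. As $m\to\infty$,
\[
L\to\infty,\qquad \min_{1\le k\le L}p_k\to\infty,\qquad s/L\to\infty,\qquad sL\log s=o(\kappa_m).
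\]
\end{assumption}
The networks in \cite{GM} satisfy $\log m\lesssim L\lesssim m\phi_m\lesssim\min_kp_k$ and $s\asymp m\phi_m\log m$, where $\phi_m\le1$ is the rate attached to $\cG$. This gives the first three limits, and also $sL\log s\lesssim m\phi_mL\log^2m$. The last condition therefore holds whenever the risk bound used in \cite{GM} tends to zero, that bound being $\phi_mL\log^2m$ in case (I) and $\phi_mL\log^6m$ in case (D).

Put $D=2\sqrt hF$. Any two functions among the $f_j$ and the members of $\cF_m$ are within $D$ of each other in $\|\cdot\|_\infty$. In particular $M\le D^2$.

\subsection{Single change point}
If $N=1$ is known, the estimate $\hat\tau$ is any maximizer of $E$.

\subsection{Multiple change points}
In general, $E$ is scanned by the algorithm of \cite{GM} with detection window size $2m$. Its output is $\hat\tau_1,\dots,\hat\tau_{\hat N}$.

\begin{algorithm}[H]
\caption{The scan of Geng and Michailidis}
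\label{alg:detect}
\begin{algorithmic}[1]
\STATE $t\leftarrow1$
\WHILE{$t\le n$}
\STATE $J\leftarrow[t-2m,t+2m]\cap[m,n-m]$
\IF{$\max_JE-\min_JE\ge\pi$}
\STATE Raise an alarm: output a maximizer of $E$ on $J$ and set $t\leftarrow t+6m$
\ENDIF
\STATE $t\leftarrow t+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Selection of the window size}
Fix $\rho\in(0,1)$. The asymptotic results use the window size of \cite{GM},
\begin{equation}
\label{eq:m}
m=\big\lceil(C_0b(n)/M)^\rho\big\rceil .
\end{equation}

\section{Theoretical Analysis}
\label{sec:thm}
We use two conditions on the noise. The first, for a given $r>1$, is
\begin{equation}
\label{eq:tail}
P(\|\epsilon_1\|^2>x)=o(x^{-r})\qquad(x\to\infty).
\end{equation}
It holds if $\EE\|\epsilon_1\|^{2r}<\infty$. The second is that the noise is \textit{sub-Gaussian}: $\EE e^{c\|\epsilon_1\|^2}<\infty$ for some $c>0$. Since the $f_j$ are bounded, this is the same as sub-Gaussian output.

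The first result is a finite-sample statement from which the others follow.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{asp:signal} and \ref{asp:smooth}--\ref{asp:net} hold. For $m\ge m_0$, with probability at least $1-n\delta_m$:
\begin{itemize}
\item[(i)] if $N=1$ and $T\ge m$, then $E(\tau_1)-E(t)>\pi$ whenever $|t-\tau_1|\ge m$, and so $|\hat\tau-\tau_1|<m$;
\item[(ii)] if $T\ge8m$, then $\hat N=N$ and $\max_j|\hat\tau_j-\tau_j|<5m$.
\end{itemize}
Here $\delta_m=o(m^{-r})$ under \eqref{eq:tail}, and $\delta_m=C_1e^{-C_2m}$ with $C_2>0$ for sub-Gaussian noise in case (I). Both $m_0$ and the sequence $\delta_m$ depend only on the network classes and the fixed quantities of Section \ref{sec:detection} other than $C_0$.
\end{theorem}

The next three theorems are the main result, numbered as in \cite{GM}. In each of them Assumptions \ref{asp:signal}--\ref{asp:net} hold, $M>4h\sigma^2$, and $m$ is given by \eqref{eq:m}. Their common conclusion is that, for a constant $C$ and as $n\to\infty$,
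\begin{equation}
\label{eq:goal}
P\Big(\hat N=N,\ \max_{1\le j\le N}M|\hat\tau_j-\tau_j|<C\frac{M}{M-2h\sigma^2}\,b(n)^\rho\Big)\to1 .
\end{equation}

\begin{theorem}
\label{thm:ind}
Consider case (I). Let $l>2$ and $b(n)=n^{1/(\rho(l-1))}$, and let \eqref{eq:tail} hold with $r=l-1$. Then \eqref{eq:goal} holds, with rate $b(n)^\rho=n^{1/(l-1)}$.
\end{theorem}

Lighter tails allow logarithmic windows.

\begin{theorem}
\label{thm:sub}
Consider case (I) with sub-Gaussian output. Let $b(n)=(\log n)^{1/\rho}$ and let $C_0$ be a sufficiently large constant. Then \eqref{eq:goal} holds, with rate $b(n)^\rho=\log n$.
\end{theorem}

The last theorem allows temporal dependence.

\begin{theorem}
\label{thm:dep}
Consider case (D). Let $g\in(0,1)$ and $b(n)=n^{1/(1+g\rho)}$, and let \eqref{eq:tail} hold with $r=g+1/\rho$. Then \eqref{eq:goal} holds, with rate $b(n)^\rho=n^{\rho/(1+g\rho)}$.
\end{theorem}

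\subsection{Remarks}
\label{subsec:remarks}
The condition $M>4h\sigma^2$ serves only to write \eqref{eq:goal} in its original form, and Theorem \ref{thm:main} does not use it. The moment conditions on $f_j(X)$ in \cite{GM} hold automatically, since $\cG$ is bounded.

Besides spelling out the training rule and the network class, our statements differ from the printed ones in three ways. First, \cite{GM} states no tail condition on the noise in its Theorems 4.2 and 4.4, and leaves $C_0$ unspecified. The results it quotes assume Gaussian noise \cite{SH} or a Bernstein moment condition \cite{MS}, and either implies \eqref{eq:tail} for every $r$. Second, we compare $\pi$ with the average test error, where \cite{GM} prints the sum. Third, the dependent theorem of \cite{GM} asks only that covariances of the $f_j(X_i)$ be bounded by a constant less than one. We use instead the mixing condition (D), which is a hypothesis of the theorem of \cite{MS} on which \cite{GM} relies. None of the three changes can simply be omitted.

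\begin{proposition}
\label{prop:nec}
\begin{itemize}
\item[(a)] Let $N=1$, $\tau_1=\lfloor n/2\rfloor$ and $M$ be fixed. If the tail condition in Theorem \ref{thm:ind} or \ref{thm:dep} is violated, then \eqref{eq:goal} fails. For Gaussian noise and small $C_0$, it also fails in the setting of Theorem \ref{thm:sub}.
\item[(b)] If Algorithm \ref{alg:detect} is run on the sums $mE(t)$ with the same $\pi$, then \eqref{eq:goal} fails for $h=1$ and Gaussian noise.
\item[(c)] If (D) is replaced by the covariance bound of \cite{GM}, then no estimator satisfies \eqref{eq:goal} in all admissible models.
\end{itemize}
\end{proposition}

Part (i) of Theorem \ref{thm:main} corresponds to Theorem 4.1 of \cite{GM}, which is printed without the factor $n$. Some dependence on $n$ is needed: for fixed $m$ and Gaussian noise, $\max_tE(t)$ diverges as $n\to\infty$, while the values of $E$ near $\tau_1$ stay bounded in probability. In the sub-Gaussian case the factor is absorbed, at the cost of halving $C_2$, once $m\ge(2/C_2)\log n$.

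\section{Conclusion and Discussion}
\label{sec:conclusion}
The detector is consistent because its criterion is nearly constant away from the changes and higher by nearly $M$ or more at each change. Networks enter only through boundedness and Lemma \ref{lem:net}, so the proof applies to any bounded class with the two properties stated there. Like the theory in \cite{GM}, it assumes a common input law across segments, and it does not address whether gradient methods find the empirical risk minimizer.

\section{Proof}
\label{sec:proof}
Call a window \textit{pure} if it lies in one segment $(\tau_{j-1},\tau_j]$. For $\eta>0$, let $\Omega_\eta$ be the event that
\begin{equation}
\label{eq:ulln}
\big|\cL_W(f)-h\sigma^2-\|f-f_j\|_\mu^2\big|\le\eta
\end{equation}
for all $j$, all windows $W\subset(\tau_{j-1},\tau_j]$ and all $f\in\cF_m$.

\begin{lemma}
\label{lem:ulln}
For fixed $\eta>0$ and large $m$, we have $P(\Omega_\eta^c)\le n\delta_m$, with $\delta_m$ as in Theorem \ref{thm:main}.
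\end{lemma}

\begin{proof}
Put $\theta=\eta/5$. For $i$ in segment $j$, the loss $\ell_i(f)=\|Y_i-f(X_i)\|^2$ has mean $h\sigma^2+\|f-f_j\|_\mu^2$ and is at most $V_i=(D+\|\epsilon_i\|)^2$. For a constant $B$ chosen below,
\[
0\le\ell_i(f)-\ell_i(f)\wedge B\le Z_i:=(V_i-B)_+ .
\]
The $Z_i$ are i.i.d.\ and do not involve $f$.

The truncated loss $\ell_i(f)\wedge B$ is $2\sqrt B$-Lipschitz in $f$ for $\|\cdot\|_\infty$. By Lemma \ref{lem:net}(b), $\cF_m$ has a $\theta/(2\sqrt B)$-net of size $e^{o(\kappa_m)}$. Apply Lemma \ref{lem:conc} to each point of the net and each of the at most $n$ pure windows. Outside an event of probability at most $ne^{o(\kappa_m)-c\kappa_m}$, the average of $\ell_i(f)\wedge B$ over every pure window is then within $3\theta$ of its mean, for all $f\in\cF_m$. This probability is of the required size. It remains to choose $B$ so that $\EE Z_1\le\theta$ and so that, with the required probability, every window average of the $Z_i$ is at most $\theta$.

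For sub-Gaussian noise, fix $\lambda>0$ with $\EE e^{\lambda V_1}<\infty$. By dominated convergence, $\EE e^{\lambda Z_1}\le e^{\lambda\theta/2}$ for large $B$. Then $\EE Z_1\le\theta/2$, and by Markov's inequality each window average exceeds $\theta$ with probability at most $e^{-\lambda\theta m/2}$.

Under \eqref{eq:tail}, put $\nu=(r-1)/2$. Since $\EE V_1^{1+\nu}<\infty$, we can choose $B$ with $\EE[Z_1(1+Z_1)^\nu]\le\theta/2$. Let
\[
y=\frac{\nu\theta m}{4r},\qquad \lambda=\frac{\nu\log(1+y)}{y}.
\]
For $0\le z\le y$, concavity of the logarithm gives $e^{\lambda z}\le(1+z)^\nu$, so
\[
e^{\lambda z}\le1+\lambda ze^{\lambda z}\le1+\lambda z(1+z)^\nu .
\]
Hence $\EE e^{\lambda(Z_1\wedge y)}\le e^{\lambda\theta/2}$, and each window average of the $Z_i\wedge y$ exceeds $\theta$ with probability at most $e^{-\lambda\theta m/2}=(1+y)^{-2r}=o(m^{-r})$. Finally, $P(\max_{i\le n}Z_i>y)\le nP(V_1>y)=n\cdot o(m^{-r})$.
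\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Fix $\eta>0$ with $5\eta+2D\sqrt{3\eta}<\gamma$. By Lemma \ref{lem:net}(a), for large $m$ every $f_j$ has an approximant $f_j^*\in\cF_m$ with $\|f_j^*-f_j\|_\mu^2\le\eta$. We show that (i) and (ii) hold on $\Omega_\eta$.

If the training window $W=(t-m,t]$ lies in segment $j$, then $\cL_W(\hat f_t)\le\cL_W(f_j^*)$ and \eqref{eq:ulln} give
\begin{equation}
\label{eq:fit}
\|\hat f_t-f_j\|_\mu^2\le3\eta .
\end{equation}
Call $t\in[m,n-m]$ \textit{quiet} if $|t-\tau_j|\ge m$ for all $j$. At a quiet time the training and test windows lie in the same segment, so \eqref{eq:ulln} and \eqref{eq:fit} give
\[
-\eta\le E(t)-h\sigma^2\le4\eta .
\]
At $t=\tau_j$ they lie in segments $j$ and $j+1$. Expanding the square and using Cauchy--Schwarz,
\[
E(\tau_j)-h\sigma^2\ge\|(\hat f_{\tau_j}-f_j)+(f_j-f_{j+1})\|_\mu^2-\eta\ge M-2D\sqrt{3\eta}-\eta .
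\]
By the choice of $\eta$, for all quiet $t,t'$ and all $1\le j\le N$,
\begin{equation}
\label{eq:levels}
|E(t)-E(t')|<\pi<E(\tau_j)-E(t).
\end{equation}
This proves (i).

For (ii), follow the right end $u=t+2m$ of the detection window $J$. Suppose that the scan is at a position with
\begin{equation}
\label{eq:inv}
\min J\ge\tau_{j-1}+m,\qquad u\le\tau_j-m ,
\end{equation}
as it is at the start for $j=1$. While $u\le\tau_j-m$, all of $J$ is quiet and there is no alarm, by \eqref{eq:levels}. If $u$ reaches $\tau_j$, then $J$ contains both $\tau_j$ and the quiet time $\tau_j-m$, which forces an alarm. So the next alarm occurs at some $u\in(\tau_j-m,\tau_j]$, and its output lies in $[u-4m,u]\subset(\tau_j-5m,\tau_j]$.

After the jump, the left end is $u+2m+1>\tau_j+m$ and the right end is $u+6m+1\le\tau_{j+1}-m$, since $T\ge8m$. This is \eqref{eq:inv} for $j+1$. After the $N$th alarm all remaining times are quiet, so there is no further alarm. \qed

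\subsection{Proof of Theorems \ref{thm:ind}, \ref{thm:sub} and \ref{thm:dep}}
Since $M\le D^2$ and $\rho<1$, \eqref{eq:m} and Assumption \ref{asp:distance} give $m\ge(C_0/D^2)^\rho b(n)^\rho\to\infty$ and $T/m\to\infty$. So Theorem \ref{thm:main}(ii) applies for large $n$, and
\[
5m\le10\,(C_0b(n)/M)^\rho\le\frac{C\,b(n)^\rho}{M-2h\sigma^2},\qquad C=10\,C_0^\rho D^{2-2\rho}.
\]
In Theorems \ref{thm:ind} and \ref{thm:dep} we have $b(n)^\rho=n^{1/r}$, so $n=O(m^r)$ and $n\delta_m\to0$. In Theorem \ref{thm:sub}, $n\delta_m=C_1ne^{-C_2m}\to0$ as soon as $C_2(C_0/D^2)^\rho>1$. \qed

\subsection{Proof of Proposition \ref{prop:nec}}
These counterexamples are not used in the proofs above.

(a) Let $v=\EE V_1$ and $H=(D+\sqrt{2v+D^2})^2$, and put $q_n=P(\|\epsilon_1\|^2>Hm)$. Let $i$ be the last index in $(2m,n/4]$ with $\|\epsilon_i\|^2>Hm$, if there is one. Then
\[
E(i-m)\ge(\|\epsilon_i\|-D)^2/m\ge2v+\pi .
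\]
Given the value of $i$, the earlier errors keep their law. Since $E(i-m-1)$ is at most the average of $V_{i-m},\dots,V_{i-1}$, it is at most $2v$ with conditional probability at least $1/2$. In that case the scan raises an alarm no later than the first time $J$ contains $i-m$, so $\hat\tau_1\le n/4$. Therefore
\[
P(\hat N\ge1,\ \hat\tau_1\le n/4)\ge\tfrac12\big(1-(1-q_n)^{\lfloor n/4\rfloor-2m}\big),
\]
and \eqref{eq:goal} forces $nq_n\to0$. In Theorems \ref{thm:ind} and \ref{thm:dep}, $n\asymp m^r$ and $m$ takes every large integer value, so $nq_n\to0$ implies \eqref{eq:tail}. In Theorem \ref{thm:sub} with Gaussian noise, $q_n\ge e^{-c'm}$ for large $m$, where $c'$ does not depend on $C_0$. Thus $nq_n\to\infty$ if $C_0$ is small.

(b) Given $X_1,\dots,X_{t+m}$ and $\epsilon_1,\dots,\epsilon_{t+m-1}$, the increment $mE(t)-mE(t-1)$ equals $(\epsilon_{t+m}+w)^2+w'$ with $w,w'$ fixed, and all earlier increments are fixed. The values of $\epsilon_{t+m}$ that make its modulus less than $\pi\le D^2$ form a set of Lebesgue measure at most $2\sqrt2D$. Every such set has Gaussian measure at most some constant $q<1$. The first detection window $[m,2m+1]$ contains $m+1$ increments, so $\hat\tau_1\le2m+1$ with probability at least $1-q^{m+1}$. Since $\tau_1/m\to\infty$, \eqref{eq:goal} fails.

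(c) Let all $X_i$ equal one variable $X$, uniform on $\{0,1\}$. Take $f_1=0$, $f_2(x)=x$, and independent Gaussian noise with $\sigma^2<1/8$. Then $M=1/2>4\sigma^2$ and all the covariances lie in $[0,1/4]$. On $\{X=0\}$ the data have the same law for $\tau_1=\lfloor n/3\rfloor$ as for $\tau_1=\lfloor2n/3\rfloor$. For large $n$, any estimator therefore fails to come within $n/7$ of $\tau_1$ with probability at least $1/4$ in one of the two models. \qed

\begin{thebibliography}{99}
\bibitem{Truong} C.~Truong, L.~Oudre, and N.~Vayatis, ``Selective review of offline change point detection methods,'' \emph{Signal Processing}, vol.~167, 107299, 2020.
\bibitem{EK} B.~Eichinger and C.~Kirch, ``A MOSUM procedure for the estimation of multiple random change points,'' \emph{Bernoulli}, vol.~24, pp.~526--564, 2018.
\bibitem{KR} C.~Kirch and K.~Reckruehm, ``Data segmentation for time series based on a general moving sum approach,'' arXiv:2207.07396, 2022.
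\bibitem{Qian} C.~Qian, G.~Wang, Z.~Wang, and C.~Zou, ``Changepoint detection in complex models: Cross-fitting is needed,'' arXiv:2411.07874, 2024.
\bibitem{BKL} P.~Bastian, T.~Kutta, and S.~Langer, ``Sequential monitoring of concept drift with neural networks,'' arXiv:2612.01521, 2026.
\bibitem{GM} J.~Geng and G.~Michailidis, ``Neural network-based change point detection for large-scale time-evolving data,'' arXiv:2503.09541, 2025.
\bibitem{SH} J.~Schmidt-Hieber, ``Nonparametric regression using deep neural networks with ReLU activation function,'' \emph{Ann. Statist.}, vol.~48, pp.~1875--1897, 2020.
\bibitem{MS} M.~Ma and A.~Safikhani, ``Theoretical analysis of deep neural networks for temporally dependent observations,'' arXiv:2210.11530, 2022.
\bibitem{GKKW} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk, \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
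\bibitem{FN} D.~Kh. Fuk and S.~V. Nagaev, ``Probability inequalities for sums of independent random variables,'' \emph{Theory Probab. Appl.}, vol.~16, pp.~643--660, 1971.
\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi, ``On a new law of large numbers,'' \emph{J. Analyse Math.}, vol.~23, pp.~103--111, 1970.
\bibitem{Lai} T.~L. Lai, ``Limit theorems for delayed sums,'' \emph{Ann. Probab.}, vol.~2, pp.~432--440, 1974.
\bibitem{McShane} E.~J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, pp.~837--842, 1934.
\bibitem{MPR} F.~Merlev\`ede, M.~Peligrad, and E.~Rio, ``Bernstein inequality and moderate deviations under strong mixing conditions,'' in \emph{High Dimensional Probability V}, IMS Collections, 2009; arXiv:1202.4777.
\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
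\bibitem{Azuma} K.~Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Math. J.}, vol.~19, pp.~357--367, 1967.
\end{thebibliography}

\section{Supplement}
\subsection{H\"older smoothness}
\label{subsec:holder}
The class $\cG=\cG(q,\boldsymbol d,\boldsymbol t,\boldsymbol\beta,K)$ of \cite{SH,GM} consists of compositions $g_q\circ\dots\circ g_0:Q\to[-K,K]$ of maps between cubes. Each component of $g_k$ depends on $t_k$ of its $d_k$ variables and has $\beta_k$-H\"older norm at most $K$. In particular $|g_k(x)-g_k(z)|_\infty\le K|x-z|_\infty^{\beta_k\wedge1}$. So $\cG$ is bounded by $K$ and uniformly equicontinuous, and we use nothing else about it.

\subsection{Neural network function space}
\label{subsec:net}
With $\sigma_v(x)=(x-v)_+$ coordinatewise, $\cF(L,\boldsymbol p,s,F)$ consists of the maps
\[
x\mapsto W_L\sigma_{v_L}W_{L-1}\cdots W_1\sigma_{v_1}W_0x,\qquad W_k\in\mathbb{R}^{p_{k+1}\times p_k},\quad p_0=p,\quad p_{L+1}=h,
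\]
whose parameters lie in $[-1,1]$, with at most $s$ of them nonzero, and whose output coordinates are bounded by $F$. One may instead use $h$ separate scalar networks, as the proofs in \cite{GM} do. Lemma \ref{lem:net} then applies to each coordinate.

\subsection{Lemmas}
\begin{lemma}
\label{lem:net}
Let Assumption \ref{asp:net} hold and fix $\delta>0$. For all large $m$, in the norm $\|\cdot\|_\infty$:
\begin{itemize}
\item[(a)] every function with coordinates in $\cG$ is within $3\sqrt h\,\delta$ of a member of $\cF_m$;
\item[(b)] $\cF_m$ contains a $\delta$-net of size $e^{O(sL\log s)}=e^{o(\kappa_m)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By boundedness and equicontinuity there is $H>0$ such that $|u(x)-u(z)|\le\delta+H|x-z|_1$ for all $u\in\cG$ and $x,z\in Q$. Let $\Gamma\subset Q$ be a finite $(\delta/H)$-net for $|\cdot|_1$, and put
\[
\tilde u(x)=\max\Big\{-K,\ \max_{z\in\Gamma}\big(u(z)-H|x-z|_1\big)\Big\}.
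\]
Then $|\tilde u|\le K$ everywhere, and $u-3\delta\le\tilde u\le u+\delta$ on $Q$. The identities $y=y_+-(-y)_+$, $|y|=y_++(-y)_+$ and $\max(y,y')=y'+(y-y')_+$ express $\tilde u$ as a ReLU network. Running $h$ such networks in parallel gives one whose depth, widths and parameters are bounded by an integer $R$ that does not depend on the target function or on $m$.

Replace each hidden unit by $R^2$ copies. Divide the biases and the weights in the first and last matrices by $R$, and all other weights by $R^2$. Each copy now computes $1/R$ times the original unit, the output is unchanged, and all parameters lie in $[-1,1]$. Extend the depth to $L$ by identity layers after the last hidden layer, and the widths to $\boldsymbol p$ by zero units. The result has $O_\delta(L)$ nonzero parameters, so it lies in $\cF_m$ for large $m$.

(b) Units with no nonzero outgoing weight can be deleted. So we may take all hidden widths equal to $s\ge\max(p,h)$, leaving at most $2(L+1)s^2$ parameters. Put $K'=\max(K,1)$. By induction on $k$, the outputs of layer $k$ are bounded on $Q$ by $K'(s+1)^k$, and they move by at most $k\omega K'(s+1)^k$ when each parameter moves by at most $\omega$ within $[-1,1]$. Take
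\[
\omega=\frac{\delta}{\sqrt h\,(L+1)K'(s+1)^{L+1}}
\]
and round each parameter down to a multiple of $\omega$. Two networks with the same rounding are within $\delta$ of each other. Zeros stay zero, so at most $(1+2(L+1)s^2(2/\omega+2))^s=e^{O(sL\log s)}$ roundings occur. Keep one member of $\cF_m$ for each.
\end{proof}

The last lemma uses two forms of the Hoeffding--Azuma inequality \cite{Hoeffding,Azuma}. A centered variable $\xi$ with $|\xi|\le B$ satisfies $\EE e^{\lambda\xi}\le e^{\lambda^2B^2/2}$. The average of $m$ martingale differences bounded by $B$ exceeds $\theta$ in modulus with probability at most $2e^{-\theta^2m/(2B^2)}$.

\begin{lemma}
\label{lem:conc}
Let Assumption \ref{asp:data} hold and fix $B,\theta>0$. There is $c>0$ such that for all large $m$, all windows $W$ and all measurable $\psi:Q\times\mathbb{R}^h\to[0,B]$,
\[
P\Big(\Big|\frac1m\sum_{i\in W}\psi(X_i,\epsilon_i)-\EE\psi(X_1,\epsilon_1)\Big|>\theta\Big)\le4e^{-c\kappa_m}.
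\]
\end{lemma}

\begin{proof}
Rescale so that $B=1$, and let $\bar\psi(x)=\EE\psi(x,\epsilon_1)$. The variables $\psi(X_i,\epsilon_i)-\bar\psi(X_i)$ are martingale differences, so their average exceeds $\theta/2$ in modulus with probability at most $2e^{-\theta^2m/8}$. In case (I) the same holds for $\xi_i=\bar\psi(X_i)-\EE\bar\psi(X_i)$, and the proof is complete.

In case (D), the bound needed for the $\xi_i$ is in \cite[Corollary 12]{MPR}. For completeness we give a short form of their doubling argument. For $\lambda\in(0,1)$, let $\Lambda(k)\ge0$ be the largest value of $\log\EE\exp(\lambda\sum_{i\in I}\xi_i)$ over intervals $I$ with at most $k$ elements. An interval with at most $2k$ elements splits into a block of at most $k$, a gap of at most $d=\lceil(2\lambda k+\log(A/\lambda))/a\rceil$, and a second block of at most $k$, which is empty unless the gap is full. Integrating (D) over level sets shows that the exponentials belonging to the two blocks have covariance at most $Ae^{-ad}e^{2\lambda k}\le\lambda$. Hence $e^{\Lambda(2k)}\le e^{\lambda d}(e^{2\Lambda(k)}+\lambda)$, so $\Lambda(2k)\le2\Lambda(k)+\lambda(d+1)$ and
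\[
\frac{\Lambda(2k)}{2k}\le\frac{\Lambda(k)}{k}+C'\lambda\Big(\lambda+\frac{\log(e/\lambda)}{k}\Big),\qquad C'=C'(A,a).
\]
Take $\lambda=c_0/\log m$. Start from $k=\lceil\lambda^{-1/2}\rceil$, where $\Lambda(k)\le\lambda^2k^2/2$, and double until $m\le k<2m$. This gives
\[
\Lambda(m)\le C''\lambda m\big(\lambda\log m+\sqrt\lambda\log(e/\lambda)\big),\qquad C''=C''(A,a),
\]
which is at most $\lambda\theta m/4$ for small $c_0$ and large $m$. By Markov's inequality, applied to $\xi_i$ and to $-\xi_i$, their average exceeds $\theta/2$ in modulus with probability at most $2e^{-\lambda\theta m/4}=2e^{-c_0\theta\kappa_m/4}$.
\end{proof}

\end{document}
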